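# The Approximation Ratio of the Two-Part MDL Code for Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a polynomial-time algorithm can approach the shortest two-part MDL code of a sample of positive examples when the models are finite automata. For a sample of total length $N$ and the likelihood data-to-model code: (i) one can find a deterministic automaton whose two-part code is within a factor $(2+o(1))\log N/\log\log N$ of that of every hidden Markov model; (ii) the factor improves to a constant when the competing code length exceeds the number of competing states by a power of $N$; and (iii) the order $\log N/\log\log N$ is optimal. Optimality is unconditional against hidden Markov models, and it holds against deterministic automata unless NP has subexponential algorithms. In contrast, (iv) for the counting code of Adriaans and Vitányi on words of length $n$, two trivial models give ratio $O(n\log N)$, and ratio $n^{1-\eta}$ is NP-hard for every $\eta>0$.

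*Index Terms*: minimum description length, approximation, grammar induction, finite automata, hidden Markov models, model fitness.

## I. Introduction

Programs that infer automata by MDL search for ever shorter two-part codes and stop when they find no improvement. They cannot say how far they are from the shortest code. We show what can be promised in polynomial time. An everyday situation conveys the idea.

Alice and Bob listen to a storyteller and try to anticipate each word. Bob tries to reconstruct what goes on in the storyteller's head. Alice brings a book of passages that the storyteller likes. She keeps a finger on every place in the book that agrees with what she has heard, and lifts fingers as the story continues. When no finger is left she starts afresh. Her effort has two parts: the thickness of the book, and the number of times she loses her place.

Bob's task is intractable. But a nearly best book can be found by linear programming, Alice's fingers form a small deterministic automaton, and every storyteller with few internal states admits a good book. Up to a constant factor, no efficient strategy has a better worst-case guarantee than hers.

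### A. Learning Automata by MDL

Among all models of bounded Kolmogorov complexity, one with the shortest two-part code has almost the best fit [19]. Adriaans and Vitányi [3] studied the process of approaching that code. They observed that a step can take arbitrarily long, that the optimum cannot be recognized, and that a shorter code can have a worse fit. Their concrete case is the inference of a deterministic finite automaton (DFA) from positive examples. There the optimum is computable, and the question becomes how near one can get in feasible time.

Practical methods for this task, such as [2], [9], [17], are heuristics. We know of no earlier nontrivial worst-case ratio. The nearest results are of two kinds.

On the negative side, the smallest DFA consistent with positive and negative examples cannot be approximated within any polynomial of the optimum [14]. The tight bound in terms of sample size is in [7]. With positive examples only, it is NP-hard to minimize exactly the number of short words accepted by a DFA of given size [6]. Training probabilistic automata is hard when the alphabet is part of the input [1], and learning their distributions is as hard as learning noisy parities [11].

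On the positive side, there are learning algorithms for random samples from restricted sources [8], [15]. A Markov model of order $(\log q)/\eta$ predicts a $q$-state hidden Markov source with expected excess loss $\eta$ per letter [16]. Lempel–Ziv coding competes with finite-state coders on individual sequences up to an additive $o(N)$ term [20]. Such additive terms can be far larger than the optimal code when the data are very regular [13]. Our guarantee is purely multiplicative, holds for every individual sample, and is achieved by an automaton.

### B. Results

Section II defines the code. Section III gives the algorithm. Theorem 1 trades states against data cost, and Theorem 2 deduces the ratio
$$(2+o(1))\,\frac{\log N}{\log (L/q)}\ \le\ (2+o(1))\,\frac{\log N}{\log\log N}$$
against every hidden Markov model with $q$ states and two-part code length $L$.

Section IV gives matching lower bounds. By Theorem 3, the best deterministic automaton can itself be a factor $\Omega(\log N/\log\log N)$ worse than the best hidden Markov model. By Theorem 4, the same order is a computational barrier when the competitors are deterministic.

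Section V treats the particular code of [3], which counts accepted words. Theorem 5 shows that it admits essentially no nontrivial approximation, and that a small, well-fitting DFA is hard to find even when a perfectly fitting one exists. Thus the choice of data-to-model code decides between a sublogarithmic and a polynomial ratio.

Several ingredients are borrowed. Cutting data into pieces of roughly equal probability goes back to Tunstall [18]. Our count of states adapts the nested-sets argument for subword automata [4]. Long runs as hard examples for compressors appear in [13]. Reductions from graph coloring to automaton size appear in [7], [10].

## II. Data and Model

Logarithms are binary and $\epsilon$ is the empty word. A *factor* of a word is a contiguous subword. A *data sample* is a finite nonempty set $D\subseteq\{0,1\}^*$. We write
$$d=|D|,\qquad N=\sum_{x\in D}(|x|+1).$$
Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in everything else. The standard results we use are listed in the Appendix.

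**Definition 1.** A *stochastic automaton*, or hidden Markov model, $M$ with $q$ states consists of an initial state, nonnegative $q\times q$ matrices $T_0,T_1$, and a nonnegative column vector $f$ with $(T_0+T_1)\mathbf 1+f=\mathbf 1$. In state $s$ it stops with probability $f_s$, or emits $a$ and moves to $s'$ with probability $T_a(s,s')$. It generates $x=x_1\ldots x_m$ with probability
$$P_M(x)=\iota T_xf,\qquad T_x=T_{x_1}\cdots T_{x_m},$$
where $\iota$ is the unit row vector of the initial state. The automaton is *deterministic* if each state and letter have one designated successor, and no other move has positive probability.

**Definition 2.** The *data-to-model cost* and the *two-part code length* are
$$E(D,M)=\sum_{x\in D}\log\frac1{P_M(x)},\qquad \Lambda(D,M)=bq+E(D,M),$$
where $b=5\lceil\log(N+1)\rceil$ is the price of a state.

For a deterministic transition diagram, $E$ is minimized by the empirical frequencies of $0$, $1$ and "stop" at each state. At most $N$ states are visited. So $b$ pays for two successors and three counts. We use only that $\log N\le b=O(\log N)$.

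A nondeterministic automaton is charged the same price, although it may have order $q^2$ real parameters. This only strengthens the competitor in our upper bound.

Since the words of $D$ are distinct and their probabilities sum to at most one, Jensen's inequality gives
$$E(D,M)\ge d\log d. \tag{1}$$

The two obvious models can both be very poor. For $D=\{(01)^m\}$, the one-state automaton and the prefix tree both cost $\Omega(N)$ bits, while the optimum is $O(\log N)$.

## III. Approximating the MDL Code

Fix integers $q,h\ge1$ and put
$$Q=(h+1)2^{h+1}q .$$
Here $q$ bounds the number of states of the competitor. Alice will be allowed to lose her place once for every $h$ bits that the competitor spends.

### A. A Linear Program

A *position* is an occurrence of a letter in a word of $D$. An *interval* $I$ is a possibly empty set of consecutive positions in one word, and $u_I$ is the factor that it spells.

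There is a variable $c_i\ge0$ for each position $i$, and a variable $g(u)\ge0$ for each factor $u$ of a word of $D$. For other words put $g(u)=0$. Write $c(I)=\sum_{i\in I}c_i$. The program is to minimize $\sum_i c_i$ subject to
$$g(\epsilon)\le Q, \tag{2}$$
$$g(0u)+g(1u)\le g(u)\quad\text{for every factor }u, \tag{3}$$
$$g(u_I)+c(I)\ge h+1\quad\text{for every interval }I. \tag{4}$$
It has $O(N^2)$ variables and constraints. It is feasible: take every $c_i=h+1$, take $g(\epsilon)=Q$, and set the rest to zero. Although it mentions no automaton, it bounds all of them from below.

**Lemma 1.** *For every stochastic automaton $M$ with at most $q$ states, the optimum of the program is at most $E(D,M)$.*

*Proof.* Assume $E(D,M)<\infty$. Delete the states that are unreachable or from which stopping is impossible. This does not change $P_M$. The remaining states are transient, so the vector of expected numbers of visits,
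$$\pi=\sum_{w\in\{0,1\}^*}\iota T_w ,$$
has finite, positive entries. Entrywise,
$$\pi(T_0+T_1)=\pi-\iota\le\pi. \tag{5}$$

Let $\mu(v)=\pi T_vf=\sum_wP_M(wv)$ be the probability that the generated word ends with $v$. Then $\mu(\epsilon)\le1$, $\mu(av)\le\mu(v)$, and $\mu(x)\ge P_M(x)$. To position $i$ of $x=x_1\ldots x_m\in D$ assign
$$c_i=\log\frac{\mu(x_{i+1}\ldots x_m)}{\mu(x_i\ldots x_m)}\ge0 .$$
Over the positions of $x$ these values telescope to at most $\log 1/P_M(x)$. Hence $\sum_ic_i\le E(D,M)$.

Next define
$$\varphi(u)=\sum_s\frac{(\pi T_u)_s}{\pi_s}.$$
We have $\varphi(\epsilon)\le q$, and (5) gives $\varphi(0u)+\varphi(1u)\le\varphi(u)$. So $g=(h+1)2^{h+1}\varphi$, restricted to the factors of $D$, satisfies (2) and (3).

Entrywise $\pi T_u\le\varphi(u)\pi$, and therefore $\mu(uv)\le\varphi(u)\mu(v)$. Take $u=u_I$, and let $v$ be the part of the word after $I$. This gives
$$\varphi(u_I)\ge\frac{\mu(u_Iv)}{\mu(v)}=2^{-c(I)} .$$
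Thus either $c(I)\ge h+1$ or $g(u_I)\ge h+1$, which proves (4). ∎

### B. From Dictionary to Automaton

A *dictionary* is a finite set $G$ of words that contains $\epsilon$ and is closed under taking factors. A word $w\in G$ is *left-maximal* if neither $0w$ nor $1w$ is in $G$. The number of left-maximal words measures the thickness of Alice's book. For example, $\{\epsilon,0,\ldots,0^m\}$ has only one.

**Lemma 2.** *Let $G$ be a dictionary with at most $Q$ left-maximal words. In polynomial time one can construct a deterministic transition diagram with fewer than $2Q$ states, in which some transitions to the initial state are marked as* restarts, *such that:*

*(a) every word of $G$ is read from the initial state without a restart;*

*(b) from each state, at most $Q$ words of each length are read without a restart.*

*Proof.* If $G=\{\epsilon\}$, take one state with two restarts. Otherwise let $W$ be the set of left-maximal words. They are nonempty, and every word of $G$ is a suffix of one of them.

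For $w=w'a\in W$ put $\mathrm{last}(w)=a$, and choose $\mathrm{pred}(w)\in W$ having $w'$ as a suffix. Define the left-infinite word
$$\mathrm{past}(w)=\cdots\,\mathrm{last}(\mathrm{pred}^2(w))\ \mathrm{last}(\mathrm{pred}(w))\ \mathrm{last}(w).$$
We claim that, for $j\le|w|$, the last $j$ letters of $\mathrm{past}(w)$ and of $w$ agree. Use induction on $j$, for all $w$ simultaneously. The final letters agree. The preceding $j-1$ letters of $\mathrm{past}(w)$ are, by induction, the last $j-1$ letters of $\mathrm{pred}(w)$, and hence of $w'$. So $\mathrm{past}(w)$ ends with $w$.

For every word $u$ let
$$S(u)=\{w\in W:\mathrm{past}(w)\text{ ends with }u\}.$$
If $S(u)$ and $S(u')$ intersect, then one of $u,u'$ is a suffix of the other, and the two sets are nested. A family of nonempty subsets of $W$, any two of which are nested or disjoint, has at most $2|W|-1$ members.

Take the nonempty sets $S(u)$ as states, with initial state $S(\epsilon)=W$. The set
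$$S(ua)=\{w:\mathrm{last}(w)=a,\ \mathrm{pred}(w)\in S(u)\}$$
depends only on $S(u)$ and $a$. On letter $a$, move from $S(u)$ to $S(ua)$ if that set is nonempty, and restart otherwise. Breadth-first search constructs the diagram.

If $u\in G$, then $u$ and all its prefixes are suffixes of words in $W$, so their sets are nonempty. This proves (a). If $v$ is read from $S(u)$ without a restart, then $v$ is a suffix of one of the at most $Q$ pasts. This proves (b). ∎

Run this diagram on each word of $D$, followed by a stop symbol. Cut after every restart and after every stop. This divides the $N$ symbols into *segments*, each of which begins in the initial state.

**Lemma 3.** *If there are $z$ segments, then the diagram with its empirical frequencies is a deterministic automaton $A$ with*
$$E(D,A)\le z\log(9QN/z).$$

*Proof.* It suffices to exhibit some probabilities that meet the bound. Let $\theta=1-z/N$. For a state $S$ let $Z(S)=\sum_v\theta^{|v|}$, summed over the words $v$ read from $S$ without a restart, with $0^0=1$. By (b),
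$$1\le Z(S)\le \frac Q{1-\theta},\qquad Z(S)=1+\theta\sum_aZ(Sa),$$
where $a$ ranges over the letters that do not restart at $S$, and $Sa$ is the successor.

Give each such letter probability $\theta Z(Sa)/Z(S)$. Divide the remaining mass $1/Z(S)$ equally among the stop symbol and the restarting letters, which are at most three symbols in all.

The probabilities along a segment telescope. A segment of $j+1$ symbols receives at least $\theta^j(1-\theta)/(3Q)$. The values $j$ sum to $N-z$, so the total cost is at most
$$z\log\frac{3QN}z+(N-z)\log\frac N{N-z}\ \le\ z\log\frac{3eQN}z .$$
The second term is read as zero if $z=N$. Finally, $3e<9$. ∎

### C. The Algorithm

**Theorem 1.** *Given $D,q,h$, one can compute in time polynomial in $N$, $h$ and $\log q$ a deterministic automaton $A$ with fewer than $2Q$ states that has the following property. For every stochastic automaton $M$ with at most $q$ states,*
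$$E(D,A)\le z\log\frac{9QN}z,\qquad\text{where } z=\min\Big\{N,\ \frac{E(D,M)}h+d\Big\}.$$

*Proof.* We use the following procedure.

**Algorithm Dictionary $(D,q,h)$**

- **Step 1.** Compute an optimal solution $(g,c)$ of (2)–(4).
- **Step 2.** Put $G=\{u_I:c(I)\le h\}$.
- **Step 3.** Output the diagram of Lemma 2 with its empirical frequencies.

Since $c\ge0$, the set $G$ is a dictionary. By (4), each of its words has $g(u)\ge1$. No left-maximal word is a proper suffix of another word of $G$. So the left-maximal words form an antichain in the tree in which $u$ has children $0u$ and $1u$. By (3) and (2), their $g$-values sum to at most $Q$. There are therefore at most $Q$ of them, and Lemma 2 applies.

Exactly $d$ segments end in a stop. By Lemma 2(a), a segment that ends in a restart spells a word outside $G$, so its interval has $c(I)>h$. These intervals are disjoint, and by Lemma 1 there are at most $E(D,M)/h$ of them. Hence there are at most $z$ segments. Apply Lemma 3, noting that $t\log(9QN/t)$ increases on $0<t\le N$. ∎

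**Theorem 2.** *There is a polynomial-time algorithm that, given only $D$, outputs a deterministic automaton $A$ with the following property. For every stochastic automaton $M$ with $q$ states and $L=\Lambda(D,M)<\infty$,*
$$\Lambda(D,A)\le(1+o(1))\Big(\frac L{\log(L/q)}+d\Big)\log N. \tag{6}$$
*Consequently,*
$$\frac{\Lambda(D,A)}{L}\le(2+o(1))\frac{\log N}{\log(L/q)}\le(2+o(1))\frac{\log N}{\log\log N}. \tag{7}$$

*Proof.* Start with the one-state automaton, which for large $N$ costs at most $b+N\log3\le2N$. Run Algorithm Dictionary for all $q\le N$ and $h\le\log 2N$, keeping the shortest code found.

If $L>2N$, then $L/\log(L/q)\ge 2N/\log 2N$, and the one-state automaton satisfies (6). So let $L\le2N$. Put $\lambda=\log(L/q)$. Since $L\ge bq$, we have $q\le N$ and
$$\log\log N\le\lambda\le\log 2N .$$

Consider the run with this $q$ and with
$$h=\lfloor\lambda-3\log\lambda\rfloor=(1-o(1))\lambda .$$
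Then $Q\le2L/\lambda^2$, so the model cost is at most
$$2Qb=O(L\log N/\lambda^2)=o(L\log N/\lambda).$$

Put $z_0=\min\{N,L/h+d\}$. For large $N$ we have $z_0\ge L/\lambda\ge9Q$. Theorem 1 and monotonicity give
$$E(D,A)\le z_0\log(9QN/z_0)\le(L/h+d)\log N .$$
This proves (6).

By (1), $d\log d\le L$. Since $L\ge\log N$ tends to infinity,
$$d\le(1+o(1))L/\log L\le(1+o(1))L/\lambda,$$
and (7) follows. ∎

**Remark 1 (Ample Data).** If $L/q\ge N^\eta$, the ratio is at most $(2+o(1))/\eta$. If $L/q=N^{1-o(1)}$ and $d=o(L/\log N)$, then (6) gives ratio $1+o(1)$. The algorithm need not know which case applies. ◇

**Remark 2 (Fit).** Let $K$ denote prefix Kolmogorov complexity, and regard $D$ as a list. Its randomness deficiency in $A$ is $E(D,A)-K(D\mid A)$. As in [3], this is at most $\Lambda(D,A)-K(D)+O(\log N)$. Suppose we are in the last case of Remark 1, and $M$ captures nearly all regularity in the data, in the sense that $K(D)\ge(1-o(1))L$. Then the deficiency is $o(L)$. A ratio bounded away from one gives no such guarantee. ◇

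## IV. Can a Fast Algorithm Do Better?

Both lower bounds rest on one observation. A small deterministic automaton cannot tell how long it has been in a run of zeros. A single very long run therefore makes every moderate run from the same state expensive.

**Lemma 4.** *Let $A$ be deterministic with $q$ states, and let the words $y,y'$ lead to the same state. If $\ell\ge q$ and $B\ge2\ell$, then*
$$P_A(y0^\ell)\le\frac{2q}B\,\log\frac1{P_A(y'0^B)} .$$

*Proof.* The state $s$ reached by $y0^\ell$ lies on a cycle of $0$-transitions of length at most $q$. While emitting $y'0^B$, the automaton leaves $s$ without stopping at least $(B-\ell)/q\ge B/(2q)$ times. Hence
$$P_A(y'0^B)\le(1-f_s)^{B/(2q)}\le2^{-f_sB/(2q)} .$$
Also $P_A(y0^\ell)\le f_s$. ∎

### A. The Price of Determinism

**Theorem 3.** *There are samples $D$ with arbitrarily large $N$, and three-state stochastic automata $M$, such that every deterministic $A$ satisfies*
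$$\Lambda(D,A)=\Omega\Big(\frac{\log N}{\log\log N}\Big)\,\Lambda(D,M).$$

*Proof.* For large $k$ let
$$D=\{0^\ell:k^2\le\ell<k^2+k\}\cup\{0^{2^k}\}.$$
Then $\log N=k+o(1)$. Let $M$ emit $0$ and move with equal probabilities to one of two states. Each has a $0$-loop, and their stopping probabilities are $k^{-2}$ and $2^{-k}$. Each short word costs $O(\log k)$ bits and the long word costs $O(k)$. So $\Lambda(D,M)=O(k\log k)$.

Suppose $A$ is deterministic and $\Lambda(D,A)\le k^2$. Then it has at most $k^2$ states. By Lemma 4, each of the $k$ short words has probability at most $2k^42^{-k}\le2^{-k/2}$. Thus $\Lambda(D,A)\ge k^2/2$ in every case. ∎

### B. The Price of Polynomial Time

We now compare only with deterministic automata. An algorithm has *ratio* $\rho(N)$ if, for all samples with $N$ sufficiently large, it outputs a deterministic automaton whose code length is at most $\rho(N)$ times the deterministic optimum. Let $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.

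**Lemma 5.** *There is a constant $C$ such that the following holds for all large $k$. Let $\Gamma$ be a graph with $k$ vertices and at least one edge, and let $\beta$ be an integer with $20\log k\le\beta\le k^{0.1}$. In time $2^{O(\beta)}$ one can construct a sample $D$ with $\beta\le\log N\le2\beta$ such that:*

*(a) if $\Gamma$ has chromatic number $\chi\le k^{0.1}$, then some deterministic automaton with $O(k^{2.7})$ states has code length at most $Ck^3\log k$;*

*(b) from every deterministic $A$ with $\Lambda(D,A)<k^3\beta/4$, one can compute in time $2^{O(\beta)}$ a proper coloring of more than half of the vertices with at most $2k^{0.4}$ colors.*

*Proof.* Give each vertex $v$ a name $\langle v\rangle$ of $\lceil\log k\rceil$ bits. Choose $R=2^r$ with $k^{2.6}\le R<2k^{2.6}$. Let $\kappa$ be a de Bruijn word of length $R+r-1$, so that its $R$ factors of length $r$ are distinct. Put $B=2^\beta$. The sample consists of

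- the *short words* $\langle v\rangle\kappa\langle v\rangle0^\ell$, for each vertex $v$ and each $k^3\le\ell<k^3+k^2$;
- the *long words* $\langle u\rangle\kappa\langle v\rangle0^B$, for each ordered pair of adjacent vertices $u,v$.

Then $B\le N\le k^2B+O(k^6)\le B^2$.

(a) Fix a proper coloring with $\chi$ colors. The automaton emits the first name by fair coin flips and remembers only its color. It emits $\kappa$ with probability one, using one chain of states per color. It then emits the second name by fair coin flips.

If the two colors agree, it enters a $0$-loop with stopping probability $k^{-3}$. Otherwise it enters a $0$-loop with stopping probability $1/B$. Short words reach the first loop and long words reach the second.

There are $O(\chi R)=O(k^{2.7})$ states, which cost $O(k^{2.8})$ bits. Each of the $k^3$ short words costs $O(\log k)$ bits. Each of the at most $k^2$ long words costs $O(\beta)$ bits. The total is $O(k^3\log k)$.

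(b) Replace the probabilities of $A$ by the empirical frequencies, which does not increase the code length. Since $b\ge\beta$, the automaton has $q\le k^3$ states.

Call a vertex *cheap* if one of its short words has probability at least $2^{-\beta/2}$. Every other vertex contributes more than $k^2\beta/2$ bits. So more than half of the vertices are cheap.

For cheap $v$ and $0\le i<R$, let $s(v,i)$ be the state after $\langle v\rangle\kappa_1\ldots\kappa_i$. Let $p(v,i)$ be the probability that the next $r$ letters emitted from that state are $\kappa_{i+1}\ldots\kappa_{i+r}$. Each letter of $\kappa$ lies in at most $r$ of these windows, so
$$\prod_{i}p(v,i)\ge2^{-r\beta/2}.$$
Hence $p(v,i)\le1/2$ for at most $r\beta/2$ indices $i$.

Call $i$ *good* if $p(v,i)>1/2$ for every cheap $v$. At least $R-kr\beta/2\ge R/2$ indices are good. A state cannot give probability above $1/2$ to two different continuations of length $r$. So the sets
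$$\{s(v,i):v\text{ cheap}\}$$
are disjoint for different good $i$. One of them has at most $2q/R\le2k^{0.4}$ elements. Fix that $i$, and color each cheap $v$ by $s(v,i)$.

Suppose adjacent cheap vertices $u,v$ have the same color. Then $\langle v\rangle\kappa\langle v\rangle$ and $\langle u\rangle\kappa\langle v\rangle$ lead to the same state. The second of these begins a long word of $D$. By Lemma 4, every short word of $v$ has probability at most
$$\frac{2q}B\,\Lambda(D,A)\le k^6\beta\,2^{-\beta}<2^{-\beta/2},$$
because $2^{\beta/2}\ge k^{10}$. This contradicts the cheapness of $v$, so the coloring is proper.

The cheap vertices can be computed in rational arithmetic, and all indices $i$ can be tried, in time $2^{O(\beta)}$. ∎

**Theorem 4.** *(i) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has constant ratio.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a constant $c>0$ such that no polynomial-time algorithm has ratio $c\log N/\log\log N$.*

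*Proof.* Suppose a polynomial-time algorithm has ratio $\rho$. Suppose also that a nondecreasing $\beta=\beta(k)$ can be chosen in Lemma 5 so that, for large $k$,
$$\rho(N)\,C\log k<\beta/4. \tag{8}$$

Take a graph with $k_0$ vertices and $\chi\le k_0^{0.05}$. While the number $k$ of uncolored vertices is at least $\sqrt{k_0}$, the graph they induce has chromatic number at most $k^{0.1}$. If it has no edge, one new color finishes it. Otherwise, Lemma 5 and (8) let us color more than half of it with $2k^{0.4}$ new colors. Give the last fewer than $\sqrt{k_0}$ vertices individual colors. In total we use $O(\sqrt{k_0})$ colors.

On an arbitrary graph, run the same procedure, and use $k_0$ colors if a round fails. If $\chi>k_0^{0.05}$, every proper coloring is within a factor $k_0^{0.95}$ of optimal. So we approximate the chromatic number within $k_0^{0.95}$ in time $2^{O(\beta(k_0))}$. That problem is NP-hard [21].

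(i) For constant $\rho$, inequality (8) holds with $\beta=\lceil C'\log k\rceil$ for a large constant $C'$. The time is then polynomial.

(ii) Suppose such an algorithm exists for every $c>0$. Fix a rational $0<\gamma\le0.1$ and take $\beta=\lfloor k^\gamma\rfloor$. Then
$$\frac{\log N}{\log\log N}\le\frac{2\beta}{\log\beta}\le\frac{3\beta}{\gamma\log k},$$
so (8) holds with $c=\gamma/(13C)$. One fixed NP-hard problem is thus solvable in time $2^{O(k_0^\gamma)}$ for arbitrarily small $\gamma$. This gives $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

**Remark 3.** By (1), the automaton in Lemma 5(a) has $L/q=\Omega(k^{0.3})$. Hence $\log N/\log(L/q)=O(\beta/\log k)$. The proof of (i) therefore gives an absolute constant $c>0$ such that, for every constant $\rho$, it is NP-hard to guarantee the factor $\max\{\rho,\ c\log N/\log(L/q)\}$ against all deterministic competitors. In this sense the finer bound in (7) is optimal assuming only $\mathrm P\ne\mathrm{NP}$. ◇

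## V. The Counting Code Is Much Harder

We turn to the code of [3]. Now $D\subseteq\{0,1\}^n$, and a model is an ordinary $q$-state DFA $A$ whose set $L^n(A)$ of accepted words of length $n$ contains $D$. With $l=|L^n(A)|$ and $H$ the binary entropy function, the code length and the randomness deficiency are
$$\mathrm{MDL}(D,A)=(2q+4)\log q+2+2\log n+lH(d/l),$$
$$\delta(D\mid A)=\log\binom ld-K(D\mid A,d,n).$$
The data cost vanishes when $l=d$. In general,
$$\min\{d,l-d\}\le\log\binom ld\le lH(d/l)\le d(n+2). \tag{9}$$
Let $q^*$ be the least number of states of a DFA with $L^n(A)=D$. Such a DFA fits perfectly, since its deficiency is at most zero.

**Theorem 5.** *(i) The better of the one-state DFA and the minimal DFA of the finite language $D$ is within a factor $O(n\log N)$ of the optimal code length.*

*(ii) For every $\eta>0$ it is NP-hard to find a DFA within a factor $n^{1-\eta}$ of the optimal code length, even when $N$ is polynomial in $n$.*

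*(iii) For all constants $\eta,c>0$ it is NP-hard to find a model for $D$ with at most $n^{1-\eta}q^*$ states and deficiency at most $n^c$.*

*Proof.* (i) Let an optimal DFA have parameters $q,l$. If $l\ge2d$, the optimum is at least $d$ by (9), and the one-state DFA costs $O(dn)$.

Otherwise the optimum is at least $q+(l-d)$. Consider a word of length at most $n$ that is not a prefix of any word in $L^n(A)\setminus D$. Its continuations in $D$ are determined by its length and the state it reaches. So the minimal DFA of $D$ has at most $(n+1)(q+l-d)+1$ states. It also has at most $N+1$ states, and its data cost is zero. This proves (i).

For (ii) and (iii), we may assume $\eta<1$. Take a graph on the vertices $1,\ldots,k$ with chromatic number $\chi$. Put $t=\lceil\log k\rceil$ and name each edge $e$ by $2t$ bits $\langle e\rangle$. Fix an integer $m\ge8$ and let $n=k+(m+20)t+2$. The sample consists of all words
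$$p\,1^v0\,w\,0\,w\,0\ldots0\qquad\text{and}\qquad p\,1^v0\,w\,1\,\langle e\rangle\,y_1y_2y_j\,0^{k-v}$$
of length $n$. Here $v$ is a vertex, $|p|=mt$, $|w|=6t$, and $|y_1|=|y_2|=4t$. In the second form, $e=\{v_1<v_2\}$ is an edge containing $v$, and $j$ is determined by $v=v_j$. Then $N$ is polynomial in $k$, and $d\ge2^{mt}$.

**From a coloring to a DFA.** The DFA skips $p$, counts $v$, and retains only the color of $v$. It stores $w$, using $O(2^{6t})$ states per color. If the next letter is $0$, it checks the second copy of $w$ and then accepts any number of zeros.

If the next letter is $1$, it forgets $w$ and reads $\langle e\rangle$, using $O(k^2)$ states per color. At most one endpoint $v_j$ of $e$ has the retained color. The DFA rejects if there is none, or if the bits name no edge. Otherwise it retains only the pair $(v_j,j)$ and checks that the third block equals $y_j$. This takes $O(t2^{4t})$ states for each of the $2k$ pairs. Finally it accepts exactly $k-v_j$ zeros.

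On a word of length $n$, this last check forces $v_j=v$. Therefore $L^n(A)=D$, and
$$q^*=O(\chi2^{6t}). \tag{10}$$

**From a DFA to a coloring.** Let $A$ be a model for $D$ with
$$q<2^{8t},\qquad l-d<2^{mt}. \tag{11}$$
For some $p$, every accepted word of length $n$ that begins with $p$ is in $D$. Let $s(v,w)$ be the state after $p1^v0w$. For fixed $v$, the words of the first form force these $2^{6t}$ states to be distinct.

Suppose $s(v_1,w_1)=s(v_2,w_2)$ for an edge $e=\{v_1<v_2\}$. From this state read $1\langle e\rangle y_1y_2$. Since $q<2^{8t}$, two different pairs $(y_1,y_2)$ and $(y_1',y_2')$ lead to the same state. Choose $j$ with $y_j\ne y_j'$. Then $A$ accepts
$$p\,1^{v_j}0\,w_j\,1\,\langle e\rangle\,y_1y_2y_j'\,0^{k-v_j},$$
which is not in $D$. This contradicts the choice of $p$.

So for each state $s$, the set $\{v:s(v,w)=s\text{ for some }w\}$ is independent. Each vertex lies in exactly $2^{6t}$ of these $q$ sets. Any set of vertices therefore has a fraction at least $2^{6t}/q$ inside one of them. Greedy selection gives a proper coloring with at most
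$$1+q\,2^{-6t}\ln k \tag{12}$$
colors. All choices of $p$ can be tried in polynomial time.

(ii) Take $m=8$. By (10), a DFA within the stated factor has code length
$$O(k^{1-\eta}\chi2^{6t}\log k),$$
which is below $2^{8t}$ for large $k$. The code length bounds both $q$ and $\min\{d,l-d\}$, so (11) holds. By (12) we obtain $O(k^{1-\eta}\chi\log^2k)$ colors. Finding such a coloring is NP-hard [21].

(iii) We may assume that $c\ge8$ is an integer. Take $m=c+1$. The graph determines $D$, so $K(D\mid A,d,n)=O(k^2)$. A deficiency of at most $n^c$ therefore gives
$$\log\binom ld\le n^c+O(k^2)<2^{mt}.$$
Together with (9), (10) and the bound on the number of states, this gives (11). Now (12) yields $O(k^{1-\eta}\chi\log k)$ colors, and [21] applies again. ∎

**Remark 4 (Scope).** The hard samples of Theorem 4 contain long runs. Those of Theorem 5 exhaust the slice $L^n(A)$ of a small DFA. We have not determined the best ratio for the likelihood code when all words are short, or for the counting code when the sample is a small part of the optimal slice. ◇

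## Appendix: Results Used

1. A linear program with rational coefficients can be solved exactly in time polynomial in its encoding length [12].
2. For every $r$ there is a binary word of length $2^r+r-1$ containing each word of length $r$ exactly once [5]. An Euler tour constructs it in time polynomial in $2^r$.
3. For every $\eta>0$ it is NP-hard to approximate the chromatic number of a $k$-vertex graph within a factor $k^{1-\eta}$ [21].

## References

[1] N. Abe and M. K. Warmuth, "On the computational complexity of approximating distributions by probabilistic automata," *Machine Learning* 9, 1992.

[2] P. Adriaans and C. Jacobs, "Using MDL for grammar induction," *Proc. ICGI*, 2006.

[3] P. Adriaans and P. Vitányi, "Approximation of the two-part MDL code," arXiv:cs/0612095.

[4] A. Blumer, J. Blumer, D. Haussler, A. Ehrenfeucht, M. T. Chen, and J. Seiferas, "The smallest automaton recognizing the subwords of a text," *Theoret. Comput. Sci.* 40, 1985.

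[5] N. G. de Bruijn, "A combinatorial problem," *Proc. Kon. Ned. Akad. Wetensch.* 49, 1946.

[6] B. Bordais and D. Neider, "Learning DFAs from positive examples only via word counting," arXiv:2511.08431.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs," *Proc. FOCS*, 2014.

[8] A. Clark and F. Thollard, "PAC-learnability of probabilistic deterministic finite state automata," *J. Mach. Learn. Res.* 5, 2004.

[9] M. S. Collins and J. Oliver, "Efficient induction of finite state automata," arXiv:1302.1530.

[10] R. C. Dumitru, R. Yoshinaka, and A. Shinohara, "Learning deterministic finite-state machines from the prefixes of a single string is NP-complete," arXiv:2601.12621.

[11] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie, "On the learnability of discrete distributions," *Proc. STOC*, 1994.

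[12] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Dokl. Akad. Nauk SSSR* 244, 1979.

[13] S. R. Kosaraju and G. Manzini, "Compression of low entropy strings with Lempel–Ziv algorithms," *SIAM J. Comput.* 29, 1999.

[14] L. Pitt and M. K. Warmuth, "The minimum consistent DFA problem cannot be approximated within any polynomial," *J. ACM* 40, 1993.

[15] D. Ron, Y. Singer, and N. Tishby, "The power of amnesia: Learning probabilistic automata with variable memory length," *Machine Learning* 25, 1996.

[16] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," *Proc. STOC*, 2018.

[17] A. Stolcke and S. Omohundro, "Hidden Markov model induction by Bayesian model merging," *Advances in Neural Information Processing Systems* 5, 1993.

[18] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. thesis, Georgia Institute of Technology, 1967.

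[19] N. Vereshchagin and P. Vitányi, "Kolmogorov's structure functions and model selection," *IEEE Trans. Inform. Theory* 50, 2004.

[20] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory* 24, 1978.

[21] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing* 3, 2007.
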